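# First-Order Methods Beyond the Mirror-Prox Rate: Utilizing Hölder Continuity of the Jacobian

Claude

*Autonomous unpublished manuscript*

*We present a first-order method for convex-concave saddle-point problems and monotone variational inequalities in the $\ell_1$ geometry. When the Jacobian of the operator is Hölder continuous with exponent $\nu>0$, however small, the method improves the $O(1/t)$ rate of mirror prox to $t^{-\min[1+3\nu/2,\;3/2]+o(1)}$, with only logarithmic dependence on the dimension. We prove that no deterministic method has a better exponent on the class of monotone operators. Thus, on this class, the rate $t^{-3/2+o(1)}$ known for bilinear games is attainable exactly when $\nu\ge1/3$.*

## 1 Introduction

The central result of Juditsky and Nemirovski (2011), their Proposition 6.1, states that the mirror-prox (MP) algorithm solves a smooth convex-concave problem within accuracy $\Omega L/t$ in $t$ steps. Here $L$ is the Lipschitz constant of the associated monotone operator $F$, and $\Omega$ measures the size of the domain. On Euclidean balls this rate is optimal even for bilinear problems (Ouyang and Xu, 2021). On simplexes it is not. Karmarkar, O'Carroll and Sidford (2026) solve *bilinear* games at the rate $t^{-3/2}$, up to logarithms, and Kornowski and Shamir (2024) give a matching lower bound.

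MP, however, does not need bilinearity. Our goal is to find the best rate for *nonlinear* operators. Let $F$ be monotone on a convex subset of the $n$-dimensional simplex. Suppose the entries of $F'$ are bounded by $L_1$ and are $\nu$-Hölder continuous, with constant $H$, in the $\ell_1$ norm. For $0<\nu<1/3$ we show that $t$ values of $F$ suffice for the accuracy
$$
\frac{L_1}{t^{3/2}}+\frac{H}{t^{1+3\nu/2}},
$$
up to factors logarithmic in $n$ and $t$. For $\nu\ge1/3$ the rate is $t^{-3/2+o(1)}$. We also show that the second term cannot be improved by more than logarithmic factors, even by a method with access to exact Jacobians.

Two limitations should be stated. First, we count oracle calls. The auxiliary problems of the method are convex, but a step costs much more arithmetic than a step of MP. Second, for $\nu<1/3$ our hard instances are general monotone operators. The upper bound covers saddle-point problems, but in this range of $\nu$ we do not prove that it is optimal for that subclass.

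Section 2 describes the setting. Section 3 develops the algorithm and its efficiency estimate, Theorem 4. Section 4 proves the lower bound, Theorem 5. Earlier work and the origins of our tools are discussed in Section 5. Throughout, $O(1)$ denotes positive absolute constants.

## 2 The Problem

### 2.1 Assumptions

We allow for a matrix variable along with the $\ell_1$ one. Let $E=E_0\oplus E_1$ be the space of symmetric $n\times n$ matrices $\mathrm{Diag}\{z^0,z^1\}$, $n\ge3$. Here $z^0$ is a full block of fixed, possibly zero, size, and $z^1$ is diagonal. Let $P_0,P_1$ be the orthogonal projectors onto $E_0,E_1$.

We write $\|\cdot\|$ for the trace norm, $\|\cdot\|_*$ for the spectral norm, and $|\cdot|$ for the Frobenius norm. For a linear map $K:E\to E$, $|K|$ is its Frobenius norm and
$$\|K\|=\max\{\langle Ku,v\rangle:\|u\|,\|v\|\le1\}.$$

**A.** $Z$ is a closed convex subset of $\{z\in E:z\succeq0,\ \mathrm{Tr}\,z=1\}$ and contains a positive definite matrix.

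**B.** The $E$-valued operator $F$ is continuously differentiable in a neighborhood of $Z$ in $E$, and is monotone on $Z$. Set $J^0=P_0F'P_0$ and $J^1=F'-J^0$. For known $L_0,H\ge0$, $L_1>0$, $\nu\in(0,1]$ and all $z,z'\in Z$,
$$
\|J^0(z)\|\le L_0,\qquad\|J^1(z)\|\le L_1,\qquad\|J^1(z)-J^1(z')\|\le H\|z-z'\|^\nu .
$$

The case $E_0=\{0\}$, $L_0=0$ is the one described in the Introduction. A product of two simplexes, or of a simplex and a spectahedron, is covered by setting $z=\frac12\mathrm{Diag}\{x,y\}$.

We use the accuracy measures
$$
\epsilon_{\rm res}(z)=\max_{u\in Z}\langle F(z),z-u\rangle\ \ge\ \epsilon_{\rm w}(z)=\max_{u\in Z}\langle F(u),z-u\rangle .
$$
When $F=(\nabla_x\phi,-\nabla_y\phi)$ with $\phi$ convex-concave, the duality gap $\epsilon_{\rm sad}$ lies between them. Our upper bound is for $\epsilon_{\rm res}$, and our lower bound is for $\epsilon_{\rm w}$. The MP guarantee in this setting is
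$$
\epsilon_{\rm sad}\le O(1)(L_0+L_1)\,t^{-1}\ln n. \tag{1}
$$

### 2.2 Setup

Let $V_z(u)=\mathrm{Tr}\,u(\ln u-\ln z)$, $\Omega=\ln n$, and
$$
z_0=\operatorname*{argmin}_{z\in Z}\mathrm{Tr}\,z\ln z,\qquad\mathrm{Prox}_c(g)=\operatorname*{argmin}_{u\in Z}[\langle g,u\rangle+V_c(u)].
$$
Such minimizers are positive definite, and $V_{z_0}\le\Omega$ on $Z$. For $z=\mathrm{Prox}_c(g)$ the optimality condition reads
$$
\langle g,z-u\rangle\le V_c(u)-V_z(u)-V_c(z)\qquad\forall u\in Z. \tag{2}
$$

For $h\in E$ let $S_h\xi=h\xi+\xi h$. This map is self-adjoint, preserves $E_0$ and $E_1$, and satisfies $\|S_h\xi\|\le2|h||\xi|$. For $u,z\in Z$ with $z\succ0$, and $\xi=u^{1/2}-z^{1/2}$, we have
$$
|\xi|^2\le V_z(u),\qquad\|u-z-S_{z^{1/2}}\xi\|=|\xi|^2,\qquad\|u-z\|\le2|\xi|. \tag{3}
$$
The first relation follows from $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$ by expanding both sides in eigenbases of $u$ and $z$. The others follow from $u-z=S_{z^{1/2}}\xi+\xi^2=\frac12S_{u^{1/2}+z^{1/2}}\xi$.

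## 3 The Nested Averaging Algorithm

The algorithm learns a scaled Jacobian from its own prediction errors. This is cheap if the Jacobian varies little among the points where $F$ is evaluated. Suppose a run is divided into $m$ parts. Within a typical part the prox iterates move by about $m^{-1/2}$. We evaluate $F$ at nested averages of the iterates, arranged so that these move by only about $m^{-3/2}$. This is the source of the exponent $3\nu/2$.

### 3.1 Building Blocks

**Lemma 1.** *If $P_0KP_0=0$, then $|S_{h'}KS_h|\le6\|K\||h||h'|$ for all $h,h'\in E$.*

*Proof.* Let $M=S_{h'}KS_h$. The standard basis vectors $e_i$ of $E_1$ satisfy $S_he_i=2h_{ii}e_i$, so $|Me_i|\le4\|K\||h_{ii}||h'|$. Hence $|MP_1|\le4\|K\||h||h'|$. By transposition the same bound holds for $|P_1M|$. Since $P_0MP_0=0$, we get $|M|^2\le32\|K\|^2|h|^2|h'|^2$. $\square$

A *rescaling* of $F$ with *ratio* $\beta\in(0,1]$ is an operator
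$$G(u)=\beta^{-1}F(\mathcal Tu)+f,$$
where $f\in E$ and $\mathcal Tu=a+\beta u$ maps $Z$ into $Z$. A rescaling is monotone, satisfies $G'(u)=F'(\mathcal Tu)$, and is evaluated by one oracle call. Given $w\in Z$ and $\rho\in(0,1)$, put
$$
G^{w,\rho}(u)=\frac{G(\rho w+(1-\rho)u)-\rho G(w)}{1-\rho}.
$$
This is a rescaling with ratio $(1-\rho)\beta$.

Consider a finite family of triples $(\gamma_s,w_s,g_s)\in(0,\infty)\times Z\times E$. Its *weight* is $\Gamma=\sum\gamma_s$, and its *mean* is $v=\Gamma^{-1}\sum\gamma_sw_s$. We say that the family *represents* $G$ if
$$
\sum\gamma_sg_s=\Gamma G(v),\qquad\sum\gamma_s\langle g_s,w_s-u\rangle\ge\Gamma\langle G(v),v-u\rangle\quad\forall u\in Z.
$$
A single triple $(\gamma,w,G(w))$ represents $G$.

**Lemma 2.** *Let a family of weight $\Gamma_1$ and mean $w$ represent $G$. Let a family of weight $\Gamma_2$ represent $G^{w,\rho}$, where $\rho=\Gamma_1/(\Gamma_1+\Gamma_2)$. Then their union represents $G$.*

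*Proof.* Let $v$ be the mean of the second family, and let $x=\rho w+(1-\rho)v$. By definition, $\rho G(w)+(1-\rho)G^{w,\rho}(v)=G(x)$. Consequently,
$$
\rho\langle G(w),w-u\rangle+(1-\rho)\langle G^{w,\rho}(v),v-u\rangle=\langle G(x),x-u\rangle+\tfrac{\rho}{1-\rho}\langle G(w)-G(x),w-x\rangle .
$$
The last term is nonnegative by monotonicity. $\square$

### 3.2 The Algorithm

**Parameters.** Assume $\nu\le1/3$. Fix an integer $\ell$ with $N:=2^{\ell-1}\ge4\Omega$, and an integer factorization $N=b_1\cdots b_d$.

Consider the ordered tree in which every node of depth $j-1$ has $b_j$ children, $1\le j\le d$. Assign the ratio $1$ to the root, and the ratio $\beta/i$ to the $i$th child of a node with ratio $\beta$. A leaf has *class* $k$ if its ratio lies in $(2^{-k-1},2^{-k}]$, so that $0\le k<\ell$. Set
$$
\delta=2\sqrt{\Omega/N}\le1,\qquad\sigma_j(a)=\sum_{i=1}^{b_j}i^{-a},\qquad\Lambda=\sum_{j=1}^d\sigma_j(2\nu)\prod_{i<j}\Big[\sigma_i\Big(\frac{2\nu}{1-\nu}\Big)\Big]^{1-\nu}.
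$$
With a sufficiently large absolute constant $C$, set
$$
\begin{aligned}
\Theta_k&=L_1+H\sqrt\Lambda+H2^{-\nu k}N^{(1-\nu)/2},&\qquad\tau_k&=C\ell^{5/2}\sqrt{\Omega/N}\;\Theta_k,\\
e_k&=54L_0\delta^2+10L_1\delta^3+54H2^{-\nu k}\delta^{2+\nu},&\qquad\epsilon_k&=3\tau_k\delta^2+e_k .
\end{aligned}
$$
Let $\bar\epsilon$ be the average of $\epsilon_k$ over the $N$ leaves, and let $\Gamma=2\Omega/(N\bar\epsilon)$. Put $\pi_j=2^{-j}/\ell$ for $1\le j<\ell$, and $\pi_0=1-\sum_{j\ge1}\pi_j$. Then
$$
\sum_{j=0}^{\ell-1}2^j\pi_j\le2,\qquad2^{-j}\le\ell\pi_j\quad(0\le j<\ell). \tag{4}
$$

A *dyadic interval* is a set $\{(i-1)2^j+1,\dots,i2^j\}$ with $i\ge1$ and $0\le j\le\ell$. For every class $k$ and dyadic interval $I$ we keep a linear map $B_{k,I}:E\to E$, initially zero. Steps are numbered $s=1,2,\dots$ throughout the run, and $z_s=z_0$ for $s\le0$.

**Step $s$.** The input is a rescaling $G$, a class $k$, and a cap $\Gamma_s>0$.

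(a) Compute $c_s=\operatorname{argmin}_{z\in Z}\sum_j\pi_jV_{z_{s-2^j}}(z)$ and $G(c_s)$. With $S=S_{c_s^{1/2}}$, define the convex compact set
$$
U=\{(u,\xi)\in Z\times E:\ |\xi|\le\delta,\ \|u-c_s-S\xi\|\le\delta^2\}.
$$

(b) With $B=\sum_{I\ni s}B_{k,I}$, find points $(u_i,\xi_i)\in U$, $1\le i\le m$, such that
$$
\frac1m\sum_{i=1}^m\big[\langle G(c_s),u_i-u\rangle+\langle B\xi_i,\xi_i-\xi\rangle\big]\le\tau_k\delta^2\qquad\forall(u,\xi)\in U. \tag{5}
$$
Set $w=\frac1m\sum u_i$ and compute $G(w)$.

(c) If some $(u,\xi)\in U$ satisfies $\langle G(w),w-u\rangle>\epsilon_k$, make a *correction* as follows. Define the linear map $R$ by requiring that, for all linear maps $K$,
$$
\langle K,R\rangle=\frac1{2m\delta^2}\sum_{i=1}^m\langle K\xi_i,\xi_i-\xi\rangle .
$$
Note that $|R|\le1$. Add $\tau_kR/(\ell+1)$ to each of the $\ell+1$ maps $B_{k,I}$ with $I\ni s$, and return to (b).

(d) Otherwise set $w_s=w$ and $g_s=G(w)$. Let $\gamma_s$ be the largest $\gamma\in[0,\Gamma_s]$ with $V_{c_s}(\mathrm{Prox}_{c_s}(\gamma g_s))\le\delta^2$. Set $z_s=\mathrm{Prox}_{c_s}(\gamma_sg_s)$.

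By continuity, $\gamma_s>0$, and either $\gamma_s=\Gamma_s$ or $V_{c_s}(z_s)=\delta^2$.

Meeting (5) requires no oracle calls. Take an integer $m>4|B|^2/\tau_k^2$, and set $\eta=1/(m\tau_k)$ and $\xi_0=0$. Let $(u_i,\xi_i)$ minimize
$$\langle G(c_s),u\rangle+\langle B\xi_{i-1},\xi\rangle+|\xi-\xi_{i-1}|^2/(2\eta)$$
over $U$. Sum the optimality conditions and use $2\delta|B||\xi_i-\xi_{i-1}|\le|\xi_i-\xi_{i-1}|^2/(2\eta)+2\eta\delta^2|B|^2$. This bounds the left side of (5) by $\delta^2/(2\eta m)+2\eta\delta^2|B|^2\le\tau_k\delta^2$.

**Processing the tree.** Each node receives a rescaling $G$ whose ratio equals that of the node. The root receives $F$.

- A *leaf* of class $k$ performs steps of class $k$, starting with the cap $\Gamma$. It stops when $\gamma_s=\Gamma_s$. Otherwise it replaces its current $G$ by $G^{w_s,\gamma_s/\Gamma_s}$, sets $\Gamma_{s+1}=\Gamma_s-\gamma_s$, and continues.
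- An *internal node* processes its children in order. The first child receives $G$. The $i$th child, $i\ge2$, receives $G^{\bar v_{i-1},(i-1)/i}$, where $\bar v_{i-1}$ is the mean of the triples $(\gamma_s,w_s,g_s)$ produced under the first $i-1$ children.

The output is $\widehat z=(N\Gamma)^{-1}\sum_s\gamma_sw_s$.

By Lemma 2, the triples produced under a node represent the operator it received. This follows by backward induction over the steps of a leaf, and by forward induction over the children of an internal node. The same induction shows that $G(\bar v_{i-1})$ is an average of known vectors $g_s$, so forming the rescalings costs no oracle calls.

**Proposition 3.** *Under assumptions **A** and **B** with $\nu\le1/3$, the algorithm makes at most $5N$ oracle calls, and*
$$
\epsilon_{\rm res}(\widehat z)\le O(1)\bigg\{\frac{L_0\Omega}N+\ell^{5/2}\Big(\frac\Omega N\Big)^{3/2}\Big[L_1+H\sqrt\Lambda+HN^{-\frac{1+\nu}2}\prod_{j=1}^d\sigma_j(\nu)\Big]\bigg\}. \tag{6}
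$$

*Proof.* Let $\mathcal T_s$ be the affine map of the rescaling used at step $s$. Put
$$
x_s=\mathcal T_sc_s,\qquad h_s=c_s^{1/2},\qquad A_s=S_{h_s}J^1(x_s)S_{h_s}.
$$

**$1^0$. A single step.** Consider a step of class $k$. Its rescaling has ratio at most $2^{-k}$. Write $c=c_s$ and $J=F'(x_s)$, and fix $(u,\xi)\in U$. Each of $u,u_i,w$ is within $3\delta$ of $c$. Integrating $G'$ along the segment $[c,w]$ gives
$$
\langle G(w)-G(c)-J(w-c),w-u\rangle\le18\delta^2\big[2L_0+H(3\cdot2^{-k}\delta)^\nu\big].
$$
Since $F$ is monotone, the quadratic function $v\mapsto\langle J(v-c),v-u\rangle$ is convex on $Z$. Therefore
$$
\langle J(w-c),w-u\rangle\le\frac1m\sum_i\langle J(u_i-c),u_i-u\rangle .
$$
Write $u_i-c=S\xi_i+r_i$ and $u-c=S\xi+r$, where $\|r_i\|,\|r\|\le\delta^2$. The contribution of $J^0$ to each summand is at most $18L_0\delta^2$. The contribution of $J^1$ is
$$
\langle A_s\xi_i,\xi_i-\xi\rangle+\langle J^1S\xi_i,r_i-r\rangle+\langle J^1r_i,u_i-u\rangle\le\langle A_s\xi_i,\xi_i-\xi\rangle+10L_1\delta^3 .
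$$
Combining these bounds with (5), we obtain
$$
\langle G(w),w-u\rangle\le\tau_k\delta^2+e_k+\frac1m\sum_i\langle(A_s-B)\xi_i,\xi_i-\xi\rangle .
$$
Hence at every correction
$$
\langle A_s-B,R\rangle>\tau_k. \tag{7}
$$

A correction replaces $B$ by $B+\tau_kR$, and so decreases $|A_s-B|^2$ by at least $\tau_k^2$. Thus every step terminates.

Every leaf terminates as well. At a step which is not the last one of its leaf, (2) with $u=c_s$ gives $\delta^2\le2\gamma_s\|g_s\|_*$. Passing from $G$ to $G^{w,\rho}$ increases $\max_Z\|G\|_*$ by at most $2(L_0+L_1)$, so $\|g_s\|_*$ grows at most linearly within a leaf. Infinitely many steps would then give $\sum\gamma_s=\infty$, whereas this sum is at most $\Gamma$.

**$2^0$. Accuracy and the number of steps.** By (3), $(z_s,z_s^{1/2}-h_s)\in U$. Hence $\langle g_s,w_s-z_s\rangle\le\epsilon_k$. The optimality condition for $c_s$ gives
$$
V_{c_s}(u)\le\sum_j\pi_j\big[V_{z_{s-2^j}}(u)-V_{z_{s-2^j}}(c_s)\big]\qquad\forall u\in Z.
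$$
Let $M$ be the total number of steps, and let
$$
\mathcal E=\sum_{s=1}^M\Big[V_{c_s}(z_s)+\sum_j\pi_jV_{z_{s-2^j}}(c_s)\Big].
$$
Sum (2) over the steps. For each $j$ we have $\sum_s[V_{z_{s-2^j}}(u)-V_{z_s}(u)]\le2^j\Omega$. The full family of triples represents $F$, and each leaf has weight $\Gamma$. With (4), we get for all $u\in Z$
$$
N\Gamma\langle F(\widehat z),\widehat z-u\rangle+\mathcal E\le\sum_s\gamma_s\langle g_s,w_s-u\rangle+\mathcal E\le N\Gamma\bar\epsilon+2\Omega=4\Omega .
$$
Maximizing over $u$ bounds the residual, and taking $u=\widehat z$ bounds $\mathcal E$. All steps but the $N$ final steps of the leaves contribute at least $\delta^2$ to $\mathcal E$. Thus
$$
\epsilon_{\rm res}(\widehat z)\le2\bar\epsilon,\qquad\mathcal E\le4\Omega,\qquad M\le2N=2^\ell. \tag{8}
$$
By the choice of parameters, $\epsilon_k\le O(1)(L_0+\tau_k)\delta^2$. The average of $2^{-\nu k}$ over the leaves is at most twice the average of $\beta^\nu$, and the latter equals $N^{-1}\prod_j\sigma_j(\nu)$. This proves (6).

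The number of oracle calls is $2M$ plus the number of corrections. It remains to show that there are at most $N$ corrections.

**$3^0$. Oscillation of the iterates.** Let $y_s=z_s^{1/2}$. For a nonempty interval $I$ of steps, set
$$D(I)=10\delta+2\max_{s,s'\in I}|y_s-y_{s'}|.$$
We have $|h_s-y_s|\le\delta$, $\|c_s-z_s\|\le2\delta$ and $\|w_s-z_s\|\le5\delta$. So $D(I)$ bounds both the $|\cdot|$-diameter of $\{h_s:s\in I\}$ and the $\|\cdot\|$-diameter of
$$\mathcal C(I)=\mathrm{Conv}\{c_s,w_s:s\in I\}.$$
We claim that for every family of pairwise disjoint intervals,
$$
\sum_ID(I)^2\le W:=600\,\ell^2\Omega . \tag{9}
$$

By (3), $|y_s-y_{s-2^j}|^2\le2V_{c_s}(z_s)+2V_{z_{s-2^j}}(c_s)$. Together with (4) and (8), this gives
$$
\sum_{j<\ell}2^{-j}\sum_{s=1}^M|y_s-y_{s-2^j}|^2\le2\ell\mathcal E\le8\ell\Omega .
$$
Given $a\in\{1,\dots,N\}$, call $(s-2^j,s)$ a *link* if $j<\ell$, $1\le s\le M$ and $s\equiv a\pmod{2^j}$. Averaging over $a$ shows that for some $a$, the squared increments of $y$ over all links sum to at most $8\ell\Omega$.

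Any two steps are joined by a chain of at most $2\ell$ links lying between them, with at most two links of each length. Disjoint intervals use different links. By the Cauchy inequality, $\sum_I\max_{s,s'\in I}|y_s-y_{s'}|^2\le16\ell^2\Omega$. Hence the left side of (9) is at most $200\delta^2M+128\ell^2\Omega\le W$.

**$4^0$. Oscillation of the query points.** Consider pairwise disjoint intervals $[s,s']$ whose endpoints are steps of class $k$. We claim that
$$
\sum\|x_s-x_{s'}\|^{2\nu}\le2W\big[\Lambda+2^{-2\nu k}N^{1-\nu}\big]. \tag{10}
$$
Identify a node $\mathcal N$ with the interval of steps made under it. Let $\mathcal T_{\mathcal N}$ and $\beta_{\mathcal N}$ be the affine map and the ratio of the rescaling it receives. Assign each pair $(s,s')$ to the deepest node containing both steps.

*Pairs assigned to leaves.* In a leaf $\mathcal N$,
$$
x_s=\mathcal T_{\mathcal N}\Big(\Gamma^{-1}\Big[\sum_{r\in\mathcal N,\,r<s}\gamma_rw_r+\Gamma_sc_s\Big]\Big). \tag{11}
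$$
Hence $\|x_s-x_{s'}\|\le2^{-k}D([s,s'])$. By (9) and the Hölder inequality, these pairs contribute at most $2^{-2\nu k}W^\nu(2N)^{1-\nu}$.

*Pairs assigned to an internal node $\mathcal N$.* Induction from (11) toward the root shows that $x_s\in\mathcal T_{\mathcal N}\mathcal C(\mathcal N)$ for $s\in\mathcal N$. More precisely, if $s$ lies under the $i$th child, then
$$x_s=\mathcal T_{\mathcal N}\Big(\frac{i-1}i\bar v_{i-1}+\frac1iv\Big)\quad\text{for some }v\in\mathcal C(\mathcal N),$$
where the first term is absent if $i=1$.

Let $s'$ lie under the $i'$th child, $i'>i$. The children have equal weights. Therefore both $\mathcal T_{\mathcal N}^{-1}x_s$ and $\mathcal T_{\mathcal N}^{-1}x_{s'}$ belong to $\frac{i-1}{i'}\bar v_{i-1}+\frac{i'-i+1}{i'}\mathcal C(\mathcal N)$, and
$$
\|x_s-x_{s'}\|\le\frac{i'-i+1}{i'}\,\beta_{\mathcal N}D(\mathcal N)\le2\beta_{\mathcal N}D(\mathcal N)\sum_{r=i+1}^{i'}\frac1r .
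$$
The ranges $(i,i']$ of different pairs are disjoint, and $2\nu\le1$. So a node of depth $j-1$ contributes at most $2\sigma_j(2\nu)[\beta_{\mathcal N}D(\mathcal N)]^{2\nu}$.

The nodes of depth $j-1$ are disjoint intervals. Summing over them and using (9),
$$
\sum_{\mathcal N}[\beta_{\mathcal N}D(\mathcal N)]^{2\nu}\le W^\nu\Big[\sum_{\mathcal N}\beta_{\mathcal N}^{\frac{2\nu}{1-\nu}}\Big]^{1-\nu}=W^\nu\prod_{i<j}\Big[\sigma_i\Big(\frac{2\nu}{1-\nu}\Big)\Big]^{1-\nu}.
$$
Thus the internal nodes contribute at most $2W^\nu\Lambda$. Since $W\ge1$, (10) follows.

**$5^0$. The number of corrections.** The map $S_h$ is linear in $h$, and $|h_s|=1$. Lemma 1 therefore gives
$$
|A_s|\le6L_1,\qquad|A_s-A_{s'}|\le12L_1|h_s-h_{s'}|+6H\|x_s-x_{s'}\|^\nu .
$$
By (9) and (10), every family of intervals as in $4^0$ satisfies
$$
\sum|A_s-A_{s'}|^2\le O(1)W\Theta_k^2. \tag{12}
$$

Fix $k$, and consider the dyadic subintervals $I$ of $[1,2^\ell]$ that contain a step of class $k$. Let $A(I)$ be the map $A_s$ at the first such step in $I$. Put $\Delta_I=A(I)-A(I^+)$, where $I^+$ is the dyadic parent of $I$. For $I=[1,2^\ell]$ put $\Delta_I=A(I)$. Then $A_s=\sum_{I\ni s}\Delta_I$ at every step of class $k$.

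Each parent has at most one child with $\Delta_I\ne0$, and parents of equal length are disjoint. Applying (12) once for each length, we get
$$\sum_I|\Delta_I|^2\le O(1)\ell W\Theta_k^2 .$$
This sum is the initial value of the potential $\sum_I|B_{k,I}-\Delta_I|^2$. By (7), a correction of class $k$ changes the potential by
$$
\frac{-2\tau_k\langle A_s-B,R\rangle+\tau_k^2|R|^2}{\ell+1}\le-\frac{\tau_k^2}{\ell+1}.
$$
The number of such corrections is therefore at most $O(1)\ell^2W\Theta_k^2/\tau_k^2=O(1)N/(C^2\ell)$. There are at most $\ell$ classes, so for large enough $C$ the total is at most $N$. $\square$

### 3.3 Setting up the Algorithm

A suitable choice of the tree yields our main result.

**Theorem 4.** *Let assumptions **A** and **B** hold with $0<\nu\le1/3$, and let $t\ge40\ln n$. There is a deterministic method which evaluates $F$ at no more than $t$ points of $Z$ and returns $\widehat z\in Z$ with*
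$$
\epsilon_{\rm res}(\widehat z)\le O(1)\bigg\{\frac{L_0\ln n}t+(\ln n)^{3/2}(\ln t)^{5/2}\Big[\frac{L_1}{t^{3/2}}+\frac{\chi_\nu(t)H}{t^{1+3\nu/2}}\Big]\bigg\}. \tag{13}
$$
*Here $\chi_\nu(t)=(\ln t)^{C(\nu)}$ for $\nu<1/3$, with $C(\nu)$ depending only on $\nu$, and*
$$\chi_{1/3}(t)=\exp\{O(1)\sqrt{\ln t}\,\ln\ln t\}=t^{o(1)}.$$
*If **B** holds with $\nu>1/3$, then (13) holds with $\nu$ replaced by $1/3$. For saddle-point problems the same bounds apply to $\epsilon_{\rm sad}(\widehat z)$.*

*Proof.* Let $N=2^{\ell-1}$ be the largest power of two with $5N\le t$. Then $N>t/10\ge4\Omega$. We take $b_j=2^{m_{j-1}-m_j}$ for integers $\ell-1=m_0>m_1>\dots>m_d=0$. By (6), it suffices to ensure that
$$
\Lambda\le O(1)\chi_\nu^2N^{1-3\nu},\qquad\prod_j\sigma_j(\nu)\le O(1)\chi_\nu N^{1-\nu}. \tag{14}
$$

Let $\nu<1/3$. Set $m_j=\lfloor\frac\nu{1-2\nu}m_{j-1}\rfloor$ until zero is reached. Then $d\le1+\ln\ell/\ln\frac{1-2\nu}\nu$. With $\varkappa=(1-3\nu)^{-1}$, we have $\sigma_j(a)\le\varkappa b_j^{1-a}$ for $a\in\{\nu,2\nu,\frac{2\nu}{1-\nu}\}$. The $j$th term of $\Lambda$ is thus at most
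$$
\varkappa^db_j^{1-2\nu}(b_1\cdots b_{j-1})^{1-3\nu}=\varkappa^dN^{1-3\nu}\,2^{\nu m_{j-1}-(1-2\nu)m_j}\le2\varkappa^dN^{1-3\nu}.
$$
Also $\prod_j\sigma_j(\nu)\le\varkappa^dN^{1-\nu}$. Since $d\varkappa^d\le(\ln t)^{C(\nu)}$, we get (14).

Let $\nu=1/3$. Set $m_j=\max[m_{j-1}-\lceil\sqrt\ell\,\rceil,0]$, so that $d\le\lceil\sqrt\ell\,\rceil$. For $0\le a\le1$ we have $\sigma_j(a)\le\ell b_j^{1-a}$. Hence $\Lambda\le d\ell^d2^{\lceil\sqrt\ell\rceil}$ and $\prod_j\sigma_j(\nu)\le\ell^dN^{1-\nu}$, which again gives (14).

Finally, $Z$ has diameter at most $2$. So **B** with $\nu>1/3$ implies **B** with exponent $1/3$ and constant $2H$. $\square$

Compared with (1), only the interaction of the matrix block with itself is still charged at the rate $1/t$.

### 3.4 Illustration

**1.** Let $X,Y$ be closed convex subsets of simplexes, each containing a positive vector, and let
$$
\phi(x,y)=y^TAx+\frac1m\sum_{r=1}^m|a_r^Tx|^{2+\nu}\big(1-|b_r^Ty|^{2+\nu}\big),
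$$
where the entries of $A,a_r,b_r$ lie in $[-1,1]$. This function is convex-concave, with a coupling that is nonlinear in both variables. We have $L_0=0$ and $L_1,H\le O(1)$. The MP bound is of order $t^{-1}$. Up to logarithms, Theorem 4 gives $t^{-11/8}$ for $\nu=1/4$, and $t^{-3/2+o(1)}$ for $\nu=1/3$.

**2.** Let $\mathcal A(x)=\frac1m\sum_r|a_r^Tx|^{2+\nu}Q_r+\sum_ix_iA_i$, with $a_r$ as above, $0\preceq Q_r\preceq I$, and symmetric $A_i$ with $\|A_i\|_*\le1$. Minimizing $\lambda_{\max}(\mathcal A(x))$ over $X$ is a saddle-point problem with cost $\mathrm{Tr}(y\mathcal A(x))$ and $y$ in the spectahedron. The cost is linear in $y$, so $L_0=0$ and the same rates apply.

## 4 The Lower Complexity Bound

**Theorem 5.** *Let $0<\nu\le1/3$ and $H>0$, and let $t$ exceed a suitable absolute constant. Let $Z$ be the standard simplex in $\mathbb R^n$, $n=8(t+1)\lceil3\ln t\rceil$. Consider any deterministic method that observes $F$ and $F'$ at $t$ points of $Z$ and returns $\widehat z\in Z$. There is an operator satisfying **B**, with $E_0=\{0\}$ and $L_1=H$, for which*
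$$
\epsilon_{\rm w}(\widehat z)\ge\frac{H}{O(1)(\ln t)^{18}\,t^{1+3\nu/2}}.
$$

The notation introduced in this section is independent of that in Section 3.

### 4.1 The Hard Operator

Set
$$
\ell=\lceil3\ln t\rceil,\quad T=(t+1)\ell,\quad\varrho=3\sqrt T,\quad\delta=\frac1{4T},\quad\alpha=\frac1{200\ell^2},\quad\mu=\frac\alpha{10}.
$$
Let $q(x)=\sqrt{\delta^2+x^2}$ and $\lambda(x)=\operatorname{arsinh}(x/\delta)$, so that $\lambda'=1/q$. Let $\kappa=1+\alpha\lambda$. For large $t$ we have $|\lambda|\le\ell$ and $0.9\le\kappa\le1.1$ on $[-3\varrho,3\varrho]$. Let $\theta$ be the inverse of $x\mapsto\int_0^x\kappa$ on this segment. It is defined on $[-2\varrho,2\varrho]$, where $\theta(0)=0$, $\theta'=1/\kappa(\theta)$ and $|\theta''|\le2\alpha/\delta$.

For $u\in\mathbb R^T$ with $\|u\|_\infty<2\varrho$, put $R_0=1$ and, for $1\le i\le T$,
$$
\begin{gathered}
p_i=R_{i-1}-\delta,\qquad d_i=p_i-\theta(u_i),\qquad s_i=\mu q(p_i),\\
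D_i=\begin{cases}d_ie^{-s_i/d_i},&d_i>0,\\0,&d_i\le0,\end{cases}\qquad R_i=p_i-D_i,\qquad\Phi_i(u)=-D_i .
\end{gathered}
$$
Thus $R_i$ is a smoothed running minimum with a small downward drift. The map $\Phi$ is infinitely differentiable, and $\Phi_i$ depends only on $u_1,\dots,u_i$.

Call $i$ *active* if $d_i>0$. For an active index,
$$
0\le R_i-\theta(u_i)=d_i-D_i\le\min[d_i,s_i]. \tag{15}
$$
In particular, all $p_i$ and $R_i$ lie in $[-3\varrho,1]$.

**Lemma 6.** *On the cube $\|u\|_\infty<2\varrho$ the following hold.*

(i) *$\Phi$ is monotone.*

(ii) *If $\|v\|_\infty,\|\tilde v\|_\infty\le1$, then $\|\Phi'(u)v\|_1\le O(1)\ell^7$ and $\|\Phi''(u)[v,\tilde v]\|_1\le O(1)\ell^{16}T$.*

(iii) *If $u_i=0$ for all $i>k$, then every $\Phi_i$ with $i>k+\ell$ vanishes in a neighborhood of $u$.*

*Proof.* **$1^0$.** Fix an active index and omit it from the notation. Put
$$
h=\frac d{d+s},\qquad B=\frac{e^{-s/d}}h\in(0,1],\qquad m=\lambda(p)-\lambda(R),\qquad\kappa_0=\kappa(\theta(u)),\qquad\kappa_+=\kappa(R).
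$$
As a function of $(d,s)$, $D$ has partial derivatives $B$ and $-hB$. As a function of $(p,u)$, it therefore satisfies
$$
\partial_pD=B(1+\eta)\ \text{ with }|\eta|\le\mu h,\qquad\partial_uD=-B/\kappa_0 .
$$
Since $q$ is $1$-Lipschitz, $m\ge D/(q(p)+d)$. Also $D=dhB$. Hence
$$
\frac mB\ge\frac{dh}{q(p)+d}\ge\mu h^2. \tag{16}
$$
Next we show that
$$
(\kappa_+-\kappa_0)^2\le36\alpha^2\ell^2\,m/B. \tag{17}
$$
If $d>q(p)/2$, the first inequality in (16) gives $m/B\ge1/9$, while $|\kappa_+-\kappa_0|\le2\alpha\ell$. If $d\le q(p)/2$, then $q\ge q(p)/2$ on $[\theta(u),p]$. Moreover $R-\theta(u)\le2sh$ by (15). So $|\kappa_+-\kappa_0|\le4\alpha\mu h$, and (16) gives (17).

**$2^0$.** Let $r_i$ be the derivative of $R_i$ in a direction $v$, so that $r_0=0$. Let $\Delta_i=r_i-r_{i-1}=(\Phi'(u)v)_i$. We prove that
$$
v_i\Delta_i\ge\tfrac12\kappa(R_i)r_i^2-\tfrac12\kappa(R_{i-1})r_{i-1}^2. \tag{18}
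$$
Summing over $i$ then gives $\langle\Phi'(u)v,v\rangle\ge0$, which is (i).

For an inactive index, $\Delta_i=0$, and (18) holds because $\kappa$ is increasing. For an active index, writing $r=r_{i-1}$,
$$
\Delta=B\big[v/\kappa_0-(1+\eta)r\big]. \tag{19}
$$
Use (19) to eliminate $v$, and note that $\kappa(R_{i-1})\ge\kappa(p)=\kappa_++\alpha m$. The left side of (18) minus the right side is then at least
$$
\Big(\frac{\kappa_0}B-\frac{\kappa_+}2\Big)\Delta^2+(\kappa_0\eta+\kappa_0-\kappa_+)\,r\Delta+\frac{\alpha m}2r^2 .
$$
The first coefficient is at least $0.35/B$. By (16) and (17), the square of the second is at most
$$(2.42\mu+72\alpha^2\ell^2)\,m/B=0.602\,\alpha m/B<4\cdot\frac{0.35}B\cdot\frac{\alpha m}2 .$$
So the quadratic form is nonnegative, and (18) follows.

**$3^0$.** For active $i$ let $w_i=B_i/h_i^2=(1+s_i/d_i)^3e^{-s_i/d_i}$. For inactive $i$ let $w_i=B_i=\eta_i=0$.

If $s_i/d_i\ge\ell$, then $w_i\le O(1)e^{-\ell/2}\le O(1)/T$. For the other active indices, (16) gives $w_i\le(1+\ell)^4m_i/\mu$. The segments $[R_i,p_i]$ are disjoint, so $\sum m_i\le2\ell$. Consequently
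$$
\sum_iB_i\le\sum_iw_i\le O(1)\ell^7. \tag{20}
$$

Let $\|v\|_\infty\le1$ and $a_i=B_i(1+\eta_i)\in[0,1+\mu]$. By (19), $|r_i|\le|1-a_i||r_{i-1}|+B_i/0.9$. Induction gives $|r_i|\le2$: if $a_i\le1$, use $B_i/0.9\le2a_i$, and otherwise use $2\mu+1/0.9\le2$. Thus $|\Delta_i|\le4B_i$, and (20) yields the first bound in (ii).

The second partial derivatives of $D_i$ in $(d_i,s_i)$ have magnitudes $s_i^{-1}(s_i/d_i)^je^{-s_i/d_i}$, $j=1,2,3$. Each is at most $w_i/(\mu\delta)$. Since $|q''|\le1/\delta$ and $|\theta''|\le2\alpha/\delta$, the second partial derivatives in $(p_i,u_i)$ are at most $O(1)w_i/(\mu\delta)$ in magnitude. Hence $r_i''=R_i''[v,\tilde v]$ satisfies
$$
r_i''=(1-a_i)r_{i-1}''+e_i,\qquad\sum_i|e_i|\le\frac{O(1)}{\mu\delta}\sum_iw_i\le O(1)\ell^9T.
$$
As $|1-a_i|\le1$, we have $\max_i|r_i''|\le\sum_i|e_i|$. Therefore
$$\sum_i|r_i''-r_{i-1}''|\le\Big(1+\sum_ia_i\Big)\sum_i|e_i|\le O(1)\ell^{16}T.$$
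This proves (ii).

**$4^0$.** Let $u_i=0$ for $i>k$. If $i>k$ and $p_i>0$, then (15) gives
$$p_{i+1}\le\mu(\delta+p_i)-\delta\le\mu p_i-\delta/2 .$$
The sequence $p_i$ is strictly decreasing, $p_{k+1}\le1$, and $\mu^\ell<\delta/2$. So $d_i=p_i<0$ for all $i>k+\ell$. These strict inequalities persist near $u$, which proves (iii). $\square$

### 4.2 Proof of Theorem 5

**$1^0$. The instances.** Let $S$ be a $T\times4T$ matrix with entries in $[-1,1]$, and set
$$
Q=\varrho\,[S,-S],\qquad F(z)=c\,Q^T\Phi(Qz),\qquad c=\frac H{C'\ell^{16}\varrho^2(T\varrho)^\nu}.
$$
By Lemma 6(i), $F$ is monotone on $Z$. By Lemma 6(ii), the entries of $F'$ are at most $O(1)c\varrho^2\ell^7$ in magnitude. The entries of $F'(z)-F'(z')$ are at most
$$
O(1)c\varrho^2\ell^{16}\min[1,T\varrho\|z-z'\|_1]\le O(1)c\varrho^2\ell^{16}(T\varrho)^\nu\|z-z'\|_1^\nu
$$
in magnitude. So **B** holds with $L_1=H$ when the absolute constant $C'$ is large enough.

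**$2^0$. Choosing $S$.** Treat the output as an additional query $z^{t+1}$, and write $x^j=[I,-I]z^j$. When the query $z^j$ arrives, choose the rows $S_i$ with $(j-1)\ell<i\le j\ell$ one after another. Take $S_i$ to be a vertex of the polytope of vectors in $[-1,1]^{4T}$ that are orthogonal to $x^1,\dots,x^j$ and to all earlier rows. There are at most $2T$ equations, so at least $2T$ entries of $S_i$ are $\pm1$. Hence $\|S_i\|_2^2\ge2T$.

Whatever rows are chosen later by this rule, $(Qz^j)_i=0$ for $i>(j-1)\ell$. By Lemma 6(iii), $F(z^j)$ and $F'(z^j)$ are determined by the rows already chosen. Thus the answers given to the method agree with the final operator, and $(Q\widehat z)_T=0$.

**$3^0$. The error.** Let $x^*=\frac2\varrho\sum_iS_i/\|S_i\|_2^2$. The rows are orthogonal, so
$$\|x^*\|_1\le\sqrt{4T}\,\|x^*\|_2\le2\sqrt{2T}/\varrho\le1.$$
Hence $x^*=[I,-I]z^*$ for some $z^*\in Z$, and $Qz^*=(2,\dots,2)$.

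Put $y=\widehat z+\frac18(z^*-\widehat z)$ and $u=Qy$, so that $u_T=1/4$. At this point $R_T\le\theta(1/4)+2\mu\le0.3$. This follows from (15) if $T$ is active, and from $d_T\le0$ otherwise. Therefore
$$\sum_iD_i=1-T\delta-R_T\ge0.45.$$
Every active index has $\theta(u_i)<1$, and so $u_i\le1.1$. Since $\widehat z-y=\frac17(y-z^*)$, we conclude that
$$
\epsilon_{\rm w}(\widehat z)\ge\langle F(y),\widehat z-y\rangle=\frac c7\sum_iD_i(2-u_i)\ge\frac c{20}.
$$
Finally, $\ell^{16}\varrho^2(T\varrho)^\nu\le O(1)\ell^{16}T^{1+3\nu/2}\le O(1)(\ln t)^{18}t^{1+3\nu/2}$. $\square$

### 4.3 The Optimal Exponent

Let $E_0=\{0\}$ and $L_1=H=1$. For a given $Z$, consider the smallest value of $\epsilon_{\rm res}$ that a deterministic method with $t$ evaluations of $F$ can guarantee under **B**. Let $\mathrm{Risk}_\nu(t)$ be its supremum over all $Z$ satisfying **A** with $n\le t^3$.

**Corollary 7.** *For every $\nu\in(0,1]$, as $t\to\infty$,*
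$$
\mathrm{Risk}_\nu(t)=t^{-\min[1+3\nu/2,\;3/2]+o(1)}.
$$
*For $\nu<1/3$ the upper and lower bounds differ only by a power of $\ln t$.*

*Proof.* The upper bound is Theorem 4. For $\nu\le1/3$ the lower bound is Theorem 5.

For $\nu>1/3$ we use Theorem 5.1 of Kornowski and Shamir (2024) with $p=1$. It concerns games between a simplex in $\mathbb R^{n'}$ and the unit $\ell_1$ ball in $\mathbb R^{d'}$, with matrix entries in $[-1,1]$. For an absolute constant $C_0$, let $t>C_0$, $d'>C_0t$ and $n'>C_0t^2\ln t$. The theorem states that every deterministic method using $t$ two-sided matrix-vector products has, on some such game, error at least
$$\big[C_0t\big(\sqrt{t\ln(n'd')}+\ln(n'd')\big)\big]^{-1}.$$
Take the smallest admissible $n',d'$, represent the ball as the image of a simplex, and rescale by an absolute constant. The resulting operators are affine, so they satisfy **B** for every $\nu$, and $n\le t^3$ for large $t$. $\square$

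## 5 Notes and Remarks

**1.** MP is due to Nemirovski (2004), who analyzed it for both saddle-point problems and monotone variational inequalities.

**2.** The closest earlier work is that of Karmarkar, O'Carroll and Sidford (2025, 2026) on bilinear simplex–simplex and ball–simplex games. Three ideas of Section 3 come from there: the locally scaled matrix has bounded Frobenius norm, failed steps can be used to learn it, and regularization toward several past iterates keeps the scaling under control. With $H=L_0=0$, Theorem 4 recovers their rate up to logarithms. To our knowledge, the tree of rescalings with its variation bound (10), the rate (13) for Hölder continuous Jacobians, and Theorem 5 are new.

**3.** Online learning of the Jacobian within an extragradient scheme was developed by Jiang and Mokhtari (2024). In the Euclidean setting they obtain the dimension-dependent rate $O(\min[t^{-1},\sqrt n\,t^{-5/4}])$. Loginov et al. (2026) obtain the rate $t^{-2}$, up to logarithms, on $\ell_1$ domains under a *Euclidean* Lipschitz bound on $F$. That constant can be $n$ times larger than $L_1$.

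**4.** Zhang et al. (2026) establish the rate $t^{-(3p-1)/2}$ for Euclidean methods that observe the first $p-1$ derivatives of $F$, with integer $p\ge2$. They use a hierarchy of Halpern iterations, and the scale $t^{-3/2}$ already appears in their analysis. Our exponent $1+3\nu/2$ is formally theirs at $p=1+\nu$. Theorems 4 and 5 show that on the simplex, for $\nu\le1/3$, values of $F$ alone attain this exponent, and exact Jacobians do not improve it.

**5.** Lemma 2 is related to the anchoring of Halpern (1967) and to querying at running averages, as in Cutkosky (2019) and, for games with linear utilities, Cai et al. (2025). In the proof of Proposition 3, item $3^0$ is Rademacher–Menshov chaining, and item $5^0$ is a perceptron-type mistake bound. The adaptive choice of hidden directions in Section 4.2 follows the resisting oracle technique of Nemirovski and Yudin (1983). Transferring an $\ell_\infty$-smooth hard instance to the $\ell_1$ geometry is an idea used by Guzmán and Nemirovski (2015).
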